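# The value of vaccination to recipients who change their behavior: sharp bounds and optimal unblinding

Claude

*Autonomous unpublished manuscript*

## Abstract

People who know that they are vaccinated may accept more exposure, so a vaccine can prevent fewer infections in practice than in a blinded trial. They accept this exposure in return for something, and the usual estimands do not count what they gain. We ask what a blinded trial reveals about the recipient's whole benefit when neither behavior nor preferences are measured. If people choose exposure in their own interest, this *welfare effect* is the immunological risk difference averaged over all degrees of belief in being vaccinated. Under three weak inequalities, it is at least half the risk difference in a conventional 1:1 trial, however badly blinding is broken, and the factor is sharp. When beliefs are Bayesian and recorded, we characterize the identified set and all testable implications, allowing confounding by unmeasured traits known to the participant. Without confounding, we find the exact asymptotic minimax risk for every distribution of beliefs. It is uniquely minimized by the arcsine distribution, under which 82% of participants would guess their assignment correctly.

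## 1 Introduction

Protection against a hazard can make people less careful, a response known as risk compensation [1]. Stensrud, Nevo and Obolski [2] showed how this complicates the interpretation of vaccine trials. They separated the injection from the message given about it, and obtained one immunological effect for each message. They also defined a total effect, which includes the change in behavior. These effects are identified from a blinded trial that records what participants believe they received, provided that belief and infection have no unmeasured common causes.

Later work has bounded the same effects under unmeasured confounding [3], proposed natural direct effects [4], and used non-targeted infections [5] or proxies of unblinding [6] to separate the pathways. All of these estimands compare clinical outcomes, so risk compensation enters only as a loss.

Consider, however, a person who stays at home when unvaccinated and visits family when vaccinated. Vaccination can raise this person's risk of infection and still leave them better off. The total effect ignores the visits. An immunological effect holds the visits fixed, and its size depends on the level at which they are fixed. Which effect, if any, measures what the vaccine is worth to this person, and can a blinded trial tell us?

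In this article we answer both questions using only treatment, belief and infection status. We first express the recipient's benefit through the immunological effects, by an envelope argument familiar from economics [7, 8]. Our main results then determine what trials reveal about this benefit. We give a sharp lower bound from a conventional trial, the identified set when a confounded belief is recorded, and the minimax risk when the belief is unconfounded. The last result shows that the most informative trial is partly unblinded, to a degree that can be stated exactly.

## 2 Preliminaries

We use the notation of [2] where possible. A trial has $n$ independent, identically distributed participants and no interference. Treatment $A\in\{0,1\}$ is randomized with $\Pr(A=1)=p\in(0,1)$, where $A=1$ denotes vaccine. The message is $M=1$ ("you are vaccinated"), $M=0$ ("you are not") or $M=-1$ (blinding).

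Let $U$ be everything a participant knows at baseline, including their health, occupation and tastes, so that $A\perp U$. Let $S$ be everything they notice after the injection, such as side effects. Its distribution may depend arbitrarily on $(A,U)$ but not on the message. The participant then holds a belief $B\in[0,1]$, their probability of being vaccinated, with $B=M$ when $M\in\{0,1\}$. They choose an exposure $E$ from an arbitrary set, and $Y\in\{0,1\}$ indicates infection. None of $U$, $S$ and $E$ is measured.

The conventional blinded trial $\mathcal T_{II}$ records $(A,Y)$, and $\mathcal T_{II^B}$ also records $B$. The hypothetical trial $\mathcal T_{IV}$ randomizes both $A$ and $M\in\{0,1\}$. Superscripts $a,m$ denote counterfactuals. Variables without superscripts refer to the blinded trial unless stated otherwise. On the difference scale, the estimands of [2] are
$$RD(m)=\mathbb E(Y^{0,m})-\mathbb E(Y^{1,m}),\qquad RD_t=\mathbb E(Y^{0,0})-\mathbb E(Y^{1,1}).$$
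Thus $RD(-1)$ is the conventional trial effect, $RD(0)$ and $RD(1)$ are immunological effects, and $RD_t$ is the total effect.

Let the bounded function $v(x,u)$ be the value that a person with $U=u$ places on the activities making up exposure $x$. Its unit is the loss that this person attaches to one infection. Put $V^{a,m}=v(E^{a,m},U)$, and let $Q^{a,m}=V^{a,m}-Y^{a,m}$ be the net benefit. We define the *welfare effect* as
$$W=\mathbb E(Q^{1,1})-\mathbb E(Q^{0,0})=RD_t+\mathbb E(V^{1,1}-V^{0,0}).$$
For example, $W=0.05$ means that being knowingly vaccinated is worth as much, on average, as a fall of five percentage points in the risk of infection. The price and discomfort of the injection are not included and can be weighed against $W$. The function $v$ is unknown throughout.

## 3 The welfare effect and target trials

### 3.1 Relation to the four-arm trial

**Assumption 1 (Side effects act through the belief).** There are measurable functions $e,r_0,r_1$, with $0\le r_1\le r_0\le1$, such that under every message
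$$E=e(B,U),\qquad \mathbb E(Y\mid A,U,S)=r_A(E,U).$$

The vaccine therefore does not raise the risk at a fixed exposure. The variable $U$ may be a common cause of side effects, belief, exposure and infection. Section 3.4 lets side effects carry further information about protection.

**Assumption 2 (Chosen exposure).** For every $b\in[0,1]$ and $u$, the exposure $e(b,u)$ maximizes
$$v(x,u)-b\,r_1(x,u)-(1-b)\,r_0(x,u)\tag{1}$$
over $x$.

No smoothness or ordering of exposures is required, and people whose behavior never changes are included. Define
$$\mu_a(b,u)=r_a\{e(b,u),u\},\qquad \Delta(b,u)=\mu_0(b,u)-\mu_1(b,u),$$
and write $\mu_a(b)$ and $\Delta(b)$ for their averages over $U$. Then $\Delta(b)$ is the immunological effect when everyone holds belief $b$. In particular, $\Delta(0)=RD(0)$ and $\Delta(1)=RD(1)$.

**Proposition 1.** *Under Assumptions 1 and 2, $\Delta$ is nondecreasing and*
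$$W=\int_0^1\Delta(b)\,db.\tag{2}$$
*Given the four risks identified in $\mathcal T_{IV}$, the identified set for $W$ is $[RD(0),RD(1)]$.*

The proof is in Appendix A.1.

The two immunological effects of [2] are thus the sharp bounds on the recipient's benefit. If they are equal, $W$ is their common value, however large the behavioral effect. Under risk compensation, $\mu_1(1)\ge\mu_1(0)$, we have $RD_t\le RD(0)\le W$.

### 3.2 A guarantee from the conventional trial

The four-arm trial deceives its participants, so we now consider blinded trials. Our model of broken blinding is that participants weigh their evidence correctly.

**Assumption 3 (Bayesian belief).** Under blinding, $B=\Pr(A=1\mid U,S)$.

The evidence may be absent or conclusive, and its quality may vary between people. For the conventional trial, the following three comparisons of averages can replace all the assumptions made so far.

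**Assumption 4 (Average comparisons).**

1. Vaccinees lose nothing by learning their status: $\mathbb E(Q^{1,1})\ge\mathbb E(Q^{1,-1})$.
2. Being in the trial is no worse than being knowingly unvaccinated: $p\,\mathbb E(Q^{1,-1})+(1-p)\,\mathbb E(Q^{0,-1})\ge\mathbb E(Q^{0,0})$.
3. In the trial, vaccinees forgo no more than controls: $\mathbb E(V^{1,-1})\ge\mathbb E(V^{0,-1})$.

These comparisons do not require optimal choices, and they allow beliefs to change during follow-up. The third is an equality under successful blinding.

**Proposition 2.**

*(a) Under Assumption 4,*
$$W\ge(1-p)\,RD(-1).\tag{3}$$

*(b) Assumptions 1–3 imply Assumption 4 if $\mu_1(b,u)$ is nondecreasing in $b$.*

*(c) For any observed risks $y_0\ge y_1$ in the control and vaccine arms, there is a successfully blinded population satisfying the conditions of (b) in which (3) is an equality and $RD_t=-y_1$.*

The proof is in Appendix A.2.

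By (c), a positive trial result does not even determine the sign of the total effect. Yet by (a), recipients keep at least half the effect of a 1:1 trial, either as infections avoided or as activities resumed.

### 3.3 A recorded but confounded belief

Suppose that $B$ is recorded as a probability, after side effects are noticed and before follow-up begins.

**Assumption 5 (Positivity).** Under blinding, $0<B<1$ with probability one.

Let $F$ be the distribution of $B$ pooled over the arms, and put
$$y_a(b)=\mathbb E(Y\mid A=a,B=b),\qquad D(b)=y_0(b)-y_1(b).$$
In general $D\ne\Delta$. Health workers, for instance, may both recognize vaccine reactions more easily and be more exposed.

An *upper interval* is a set $[t,1]$ or $(t,1]$ with $t\in[0,1]$; the empty set is included. We write $|H|=1-t$ for the length of an upper interval $H$.

**Proposition 3.** *Consider the model for $\mathcal T_{II^B}$ defined by Assumptions 1–3 and 5.*

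*(a) $D(B)=\mathbb E\{\Delta(B,U)\mid B\}$.*

*(b) A distribution of $(A,B,Y)$ with $0<B<1$ is compatible with the model if and only if*
$$\Pr(A=1\mid B)=B,\qquad D(B)\ge0,\qquad \operatorname{Cov}\{B,D(B)\}\ge0.\tag{4}$$

*(c) The identified set for $W$ consists of the values $\mathbb E|H|$, over all joint distributions of $B$ and a random upper interval $H$ such that*
$$B\sim F,\qquad \mathbb E(B\mid H)=p,\qquad \Pr(B\in H\mid B)=D(B).\tag{5}$$

*(d) If $p=1/2$, then $W\ge\mathbb E\{h(B)D(B)\}$, where*
$$h(b)=\begin{cases}1-b+(1-2b)^{3/2},&b\le1/2,\\ 2b(1-b),&b\ge1/2.\end{cases}$$

The proof is in Appendix A.3.

In [2], the contrast $D(b)$ is given a causal interpretation under successful blinding. Part (a) gives it one under broken blinding. A Bayesian belief is a propensity score [9], so it balances everything that the participant knows. Part (b) says that, beyond calibrated beliefs and a nonnegative effect, the model imposes exactly one inequality on the data.

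Assumption 3 also limits confounding, because every type of person must have the same mean belief, $\mathbb E(B\mid U)=p$. If $B$ takes only two values, this fixes its distribution given $U$, and no confounding is possible.

Suppose that $B$ takes values $b_1<\dots<b_K$ with probabilities $F_1,\dots,F_K$, and set $b_0=0$ and $b_{K+1}=1$. Let $q_{kj}$ be the probability that $B=b_j$ and that $b_k$ is the smallest belief level in $H$, with $k=K+1$ if there is none. Then (5) reduces to
$$q_{kj}\ge0,\qquad \sum_kq_{kj}=F_j,\qquad \sum_jq_{kj}(b_j-p)=0,\qquad \sum_{k\le j}q_{kj}=F_jD(b_j).$$
Given $k$, the length $|H|$ can be any number in $[1-b_k,1-b_{k-1}]$. The sharp bounds are therefore the values of two linear programs,
$$\min_q\sum_{k,j}q_{kj}(1-b_k)\ \le\ W\ \le\ \max_q\sum_{k,j}q_{kj}(1-b_{k-1}).\tag{6}$$

### 3.4 Side effects that predict protection

A strong reaction may indicate a strong immune response. To allow this, replace $r_1(x,u)$ and $e(b,u)$ in Assumptions 1 and 2 by $r_1(x,u,s)$ and $e(b,u,s)$. We retain $r_1\le r_0$, and $r_0$ and $v$ still do not depend on $s$.

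**Proposition 4.** *In this larger model, under Assumptions 3 and 5,*
$$W\ge p^{-1}\,\mathbb E\{(B-A)Y\}.$$
*Equality is attainable for every observed distribution with $\Pr(A=1\mid B)=B$ and $D\ge0$.*

The proof is in Appendix A.4.

In a 1:1 trial the bound equals $\mathbb E(BY\mid A=0)-\mathbb E\{(1-B)Y\mid A=1\}$. This is the usual risk difference with each infection weighted by how mistaken the participant was. The weights are the overlap weights of [10], supplied here by the participants themselves.

## 4 Estimation

The bounds in Propositions 2 and 4 are estimated by sample means. To estimate $W$ itself, we exclude confounding, as in the first identification result of [2].

**Assumption 6 (Unconfounded belief).** Under blinding, $B\perp U$.

Proposition 3(a) now gives $D(B)=\Delta(B)$. Since $\Delta$ is monotone, (2) identifies $W$ whenever $F$ has support $[0,1]$. We suppose that $\mu_0(b)\le c$ for all $b$, for a known $c\in(0,1/2]$, and write $\sigma^2=c(1-c)$.

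### 4.1 A weighted estimator

Define
$$\widehat W=\sum_{i=1}^n\hat w_i\,\xi_i,\qquad \xi_i=\frac{(B_i-A_i)(Y_i-c)}{B_i(1-B_i)},$$
where $\hat w$ minimizes the strictly convex function
$$\rho(w)=c^2\kappa(w)^2+\sigma^2\sum_{i=1}^n\frac{w_i^2}{B_i(1-B_i)},\qquad \kappa(w)=\sup_H\Big|\sum_{i:\,B_i\in H}w_i-|H|\Big|.$$
The supremum is over upper intervals. The weights make the recorded beliefs resemble a uniform distribution, with a penalty for variance. This follows the principle of minimax linear estimation [11, 12]. It requires no bandwidth, no smoothness and no knowledge of $F$.

### 4.2 The optimal amount of unblinding

Let $F$ be any distribution on $(0,1)$, let $p$ be its mean, and let $f$ be the density of its absolutely continuous part. With $1/0=\infty$, define
$$J(F)=\int_0^1\frac{db}{b(1-b)f(b)}.$$
Let $\mathcal P(F)$ be the set of populations satisfying Assumptions 1–3 and 6 with $B\sim F$ and $\mu_0(b)\le c$ for all $b$.

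**Proposition 5.**

*(a) For every $n$ and every population in $\mathcal P(F)$,*
$$\mathbb E\{(\widehat W-W)^2\mid B_1,\dots,B_n\}\le\rho(\hat w).$$

*(b) With the infimum taken over all estimators, including those that use $F$,*
$$\lim_{n\to\infty}n\inf_{\widetilde W}\sup_{\mathcal P(F)}\mathbb E(\widetilde W-W)^2=\lim_{n\to\infty}n\sup_{\mathcal P(F)}\mathbb E(\widehat W-W)^2=\sigma^2J(F).$$

*(c) $J(F)\ge\pi^2$, with equality if and only if $F$ is the arcsine distribution, with density $1/\{\pi\sqrt{b(1-b)}\}$.*

The proof is in Appendix A.5.

Successful blinding gives $J=\infty$, because only one belief is observed. Near-complete unblinding is also poor, because few people hold intermediate beliefs. Even uniform beliefs give $J=\infty$: among people who are nearly sure of their status, too few are wrong to provide a comparison group.

The arcsine distribution has mean $1/2$, so the optimal trial uses 1:1 allocation. Its participants would guess their assignment correctly with probability
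$$\mathbb E\max(B,1-B)=\frac12+\frac1\pi\approx0.82.$$
The worst-case variance of the ordinary risk difference in a 1:1 trial is $4\sigma^2/n$. Estimating $W$ to the same precision therefore takes, asymptotically, $\pi^2/4\approx2.47$ times as many participants.

The optimum can be arranged if the placebo is otherwise indistinguishable from the vaccine. Give each participant a number drawn from $\mathrm{Beta}(3/2,1/2)$ under vaccine and from $\mathrm{Beta}(1/2,3/2)$ under control. By Bayes' rule this number is their probability of being vaccinated, and its pooled distribution is arcsine. Assumption 6 then holds by design.

## 5 Examples

### 5.1 An influenza vaccine

In the influenza simulation of [2], the risks under control and vaccine are 0.140 and 0.084 when $m=0$, and 0.244 and 0.098 when $m=1$. The total effect is 0.042, whereas Proposition 1 gives
$$0.056\le W\le0.146.$$
The benefit to recipients is between 1.3 and 3.5 times the total effect.

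The trial behind that simulation assigned vaccine to 479 of 796 children, and its estimated risks were 0.17 and 0.09 [2]. Ignoring sampling error, (3) gives $W\ge0.032$ from these figures alone. The large imbalance in soreness between its arms does not affect this bound.

### 5.2 What recording the belief adds

Consider a 1:1 trial in which the beliefs $1/4$, $1/2$ and $3/4$ are equally common and calibrated. Let the risks at these beliefs be $0.08, 0.12, 0.16$ under control and half as large under vaccine. Then $RD(-1)=0.04$, and Table 1 gives the lower bounds.

| Data | Result used | Lower bound on $W$ |
|---|---|---|
| $A,Y$ | Proposition 2 | 0.020 |
| $A,B,Y$ | Proposition 4: side effects may predict protection | 0.025 |
| $A,B,Y$ | Proposition 3(d): confounded belief, closed form | 0.035 |
| $A,B,Y$ | Equation (6): confounded belief, sharp | 0.037 |
| $A,B,Y$ | Equation (2) and monotonicity: unconfounded belief | 0.045 |

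*Table 1. Lower bounds on the welfare effect.*

Recording the belief raises the guarantee from 0.020 to 0.037, even when the belief is confounded.

## 6 Discussion

Risk compensation separates the effect in a blinded trial from the effect on infections in practice. We have shown that the trial still guarantees a benefit to the recipient. The belief variable of [2] strengthens this guarantee, and it identifies the benefit when beliefs are unconfounded and vary enough.

Several ingredients come from economics. Proposition 1 applies the envelope theorem [7], and the converse in Lemma 1 is a standard construction in mechanism design [13]. Integrating direct effects over beliefs has been used to value climate change net of adaptation [8, 14]. The constraint $\mathbb E(B\mid U)=p$ is Bayes plausibility [15]. The closest work on trials is that of Chassang, Padró i Miquel and Snowberg [16], who model optimizing participants and learn their valuations from choices among treatment lotteries. Varying the allocation probability to study effects of belief is developed in [17, 18], with optimal designs in [19]. Chemla and Hennessy [20] study the bias caused by Bayesian updating within a trial. To our knowledge, the sharp welfare bounds, the characterization in Proposition 3 and the minimax result are new. They require neither payments nor more than one allocation ratio.

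The results have limitations. First, Assumptions 2 and 3 are idealizations, and (4) tests them only in part. One likely departure is harmless for the lower bounds. Participants may doubt that an experimental vaccine works and act on the belief $\gamma(U)B$, with $0\le\gamma\le1$. The data are then those of a population with risk curves $\mu_a\{\gamma(u)b,u\}$. By Lemma 1, this population can be taken to satisfy Assumptions 1 and 2, and its welfare effect is $\mathbb E\int_0^1\Delta\{\gamma(U)b,U\}\,db\le W$. The lower bounds of Propositions 2 and 3 therefore remain valid. This argument does not cover wishful thinking, which the bounds on infection effects in [3] allow.

Second, the confounders in Proposition 3 are those known to the participant. Traits unknown to them that affect both side effects and infection are covered only to the extent allowed by Propositions 2(a) and 4.

Third, upper bounds are usually weak. The one in (6) is at least $1-b_K$, because the trial does not show how people behave when they are certain.

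Finally, $W$ is a private benefit. Harm to others depends on infections, so the total effect remains relevant to policy, and the two effects should be considered together.

## References

1. Peltzman S. The effects of automobile safety regulation. *J Polit Econ* 1975;83:677–725.
2. Stensrud MJ, Nevo D, Obolski U. Distinguishing immunologic and behavioral effects of vaccination. *Epidemiology* 2024;35:154–163. arXiv:2311.08335.
3. Axelrod R, Obolski U, Nevo D. Nonparametric bounds for vaccine effects in randomized trials. arXiv:2510.25296.
4. Gonçalves BP, Olliaro PL, Sullivan SG, Cowling BJ. Natural direct effects of vaccines and post-vaccination behaviour. arXiv:2602.15095.
5. Etievant L. Using nontargeted HPV infections in studies with risk compensation. arXiv:2605.11768.
6. Xu DA, Olivas-Martinez A, Taylor BD, et al. Proximal reconciliation of conflicting trials with unmeasured unblinding. arXiv:2611.39063.
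7. Milgrom P, Segal I. Envelope theorems for arbitrary choice sets. *Econometrica* 2002;70:583–601.
8. Deryugina T, Hsiang S. The marginal product of climate. NBER Working Paper 24072, 2017.
9. Rosenbaum PR, Rubin DB. The central role of the propensity score in observational studies for causal effects. *Biometrika* 1983;70:41–55.
10. Li F, Morgan KL, Zaslavsky AM. Balancing covariates via propensity score weighting. *J Am Stat Assoc* 2018;113:390–400.
11. Donoho DL. Statistical estimation and optimal recovery. *Ann Stat* 1994;22:238–270.
12. Hirshberg DA, Wager S. Augmented minimax linear estimation. *Ann Stat* 2021;49:3206–3227.
13. Myerson RB. Optimal auction design. *Math Oper Res* 1981;6:58–73.
14. Carleton T, Jina A, Delgado M, et al. Valuing the global mortality consequences of climate change accounting for adaptation costs and benefits. *Q J Econ* 2022;137:2037–2105.
15. Kamenica E, Gentzkow M. Bayesian persuasion. *Am Econ Rev* 2011;101:2590–2615.
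16. Chassang S, Padró i Miquel G, Snowberg E. Selective trials: a principal-agent approach to randomized controlled experiments. *Am Econ Rev* 2012;102:1279–1309.
17. Malani A. Identifying placebo effects with data from clinical trials. *J Polit Econ* 2006;114:236–256.
18. Chassang S, Snowberg E, Seymour B, Bowles C. Accounting for behavior in treatment effects: new applications for blind trials. *PLoS One* 2015;10:e0127227.
19. Ogawa S, Onishi K. Placebo and belief effects: optimal design for randomized trials. Working paper, Northwestern University.
20. Chemla G, Hennessy CA. Controls, belief updating, and bias in medical RCTs. *J Econ Theory* 2019;184:104929.
21. Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1995;1:59–79.

## Appendix A: Proofs

Let $\phi(b,u)$ be the maximum of (1).

**Lemma 1.**

*(a) Under Assumptions 1 and 2, $\Delta(\cdot,u)$ is nondecreasing and $\phi(b,u)-\phi(0,u)=\int_0^b\Delta(t,u)\,dt$.*

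*(b) Let $\mu_0(b,u)$ and $\mu_1(b,u)$ be measurable, with $0\le\mu_1\le\mu_0\le1$ and $\mu_0-\mu_1$ nondecreasing in $b$. Then they arise from some $e,r_0,r_1,v$ satisfying Assumptions 1 and 2.*

*Proof.* We suppress $u$.

(a) A person with belief $b'$ could choose $e(b)$, so $\phi(b')\ge\phi(b)+(b'-b)\Delta(b)$. Exchanging $b$ and $b'$ gives, for $b<b'$,
$$(b'-b)\Delta(b)\le\phi(b')-\phi(b)\le(b'-b)\Delta(b').$$
Hence $\Delta$ is nondecreasing, and $\phi(b)-\phi(0)$ lies between all of its lower and upper Riemann sums on $[0,b]$.

(b) Take exposures $x\in[0,1]$, with $r_a(x)=\mu_a(x)$, $e(b)=b$ and
$$v(x)=\mu_0(x)-x\Delta(x)+\int_0^x\Delta(t)\,dt.$$
Then (1) equals $\int_0^x\Delta+(b-x)\Delta(x)$. By monotonicity this is at most $\int_0^b\Delta$, with equality at $x=b$. ∎

We also use two consequences of Assumption 3 and randomization:
$$\Pr(A=1\mid U,B)=B,\qquad \mathbb E(B\mid U)=p.\tag{A1}$$

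### A.1 Proof of Proposition 1

We have $\mathbb E(Q^{a,a})=\mathbb E\,\phi(a,U)$ for $a=0,1$. Lemma 1(a) and Fubini's theorem give (2), and monotonicity gives $RD(0)\le W\le RD(1)$.

For sharpness, let $U$ be constant and let $H$ be an upper interval containing 1 but not 0. Set $\mu_a(b)=\mathbb E(Y^{a,1})$ on $H$ and $\mu_a(b)=\mathbb E(Y^{a,0})$ elsewhere. Lemma 1(b) gives a population with the required four risks and
$$W=|H|\,RD(1)+(1-|H|)\,RD(0).$$
The length $|H|$ can be any number in $[0,1]$. ∎

### A.2 Proof of Proposition 2

(a) The first two comparisons, followed by the third, give
$$W\ge(1-p)\,\mathbb E(Q^{1,-1}-Q^{0,-1})=(1-p)\{RD(-1)+\mathbb E(V^{1,-1}-V^{0,-1})\}\ge(1-p)RD(-1).$$

(b) The first comparison holds because $v(E,U)-r_1(E,U)\le\phi(1,U)$ and $A\perp U$. By (A1), the left side of the second is $\mathbb E\,\phi(B,U)$. This is at least $\mathbb E\,\phi(0,U)$, because $\Delta\ge0$.

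For the third, write $\bar v(b,u)=v\{e(b,u),u\}$. For $b<b'$, optimality at $b'$ gives
$$\bar v(b',u)-\bar v(b,u)\ge\mu_1(b',u)-\mu_1(b,u)+(1-b')\{\Delta(b',u)-\Delta(b,u)\}\ge0.$$
By (A1),
$$p(1-p)\,\mathbb E(V^{1,-1}-V^{0,-1})=\mathbb E\{(A-p)\bar v(B,U)\}=\mathbb E[(B-p)\{\bar v(B,U)-\bar v(p,U)\}]\ge0.$$

(c) Take $U$ and $S$ constant, so that $B=p$, and apply Lemma 1(b) with $\mu_a(b)=y_a1(b\ge p)$. The observed risks are $y_0$ and $y_1$. Equation (2) gives $W=(1-p)(y_0-y_1)$, and $RD_t=\mu_0(0)-\mu_1(1)=-y_1$. ∎

### A.3 Proof of Proposition 3

(a) By (A1), $A\perp U\mid B$. Hence $y_a(B)=\mathbb E\{\mu_a(B,U)\mid B\}$ for $a=0,1$, and we subtract.

(c) Given a population in the model, let $\zeta$ be an independent uniform variable on $(0,1)$, and put
$$H=\{b:\Delta(b,U)>\zeta\}.$$
This is an upper interval by Lemma 1(a), and $\mathbb E|H|=\mathbb E\int_0^1\Delta(b,U)\,db=W$. Since $\mathbb E(B\mid U,\zeta)=p$, we have $\mathbb E(B\mid H)=p$. Part (a) gives $\Pr(B\in H\mid B)=D(B)$. Thus (5) holds.

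Conversely, suppose that the observed distribution has $\Pr(A=1\mid B)=B$ and that $(H,B)$ satisfies (5). Set $U=H$ and $S=B$, and draw $A$ as Bernoulli$(B)$ given $(U,S)$. Then $\Pr(A=1\mid U)=p$, so treatment is randomized, and Assumption 3 holds. Choose versions with $0\le y_1\le y_0\le1$ on all of $[0,1]$. With $0/0=0$, define
$$\big(\mu_0(b,H),\mu_1(b,H)\big)=\begin{cases}(1,0),&b\in H,\\[2pt] \Big(\dfrac{y_1(b)}{1-D(b)},\dfrac{y_1(b)}{1-D(b)}\Big),&b\notin H.\end{cases}$$
These are probabilities because $y_1+D=y_0\le1$. Their difference is $1(b\in H)$, which is nondecreasing, so Lemma 1(b) applies and $W=\mathbb E|H|$. Since $A\perp H\mid B$, the risk given $B=b$ is $y_1(b)$ under vaccine and $D(b)+y_1(b)=y_0(b)$ under control. The observed distribution is therefore reproduced.

(b) The first two conditions in (4) are necessary by (A1) and part (a). For the third, (5) gives
$$\operatorname{Cov}\{B,D(B)\}=\mathbb E\{(B-p)1(B\in H)\}=\mathbb E[(B-p)\{1(B\in H)-1(p\in H)\}]\ge0.$$

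For sufficiency, by the converse in (c) it is enough to construct $H$ satisfying (5). Given $B\sim F$, draw $C$ as Bernoulli$\{D(B)\}$. With $x^+$ and $x^-$ denoting positive and negative parts, let
$$\alpha_\pm=\mathbb E\{C(B-p)^\pm\},\qquad \beta_\pm=\mathbb E\{(1-C)(B-p)^\pm\}.$$
The covariance in (4) is $\delta=\alpha_+-\alpha_-\ge0$. Since $\mathbb E(B)=p$, also $\delta=\beta_--\beta_+\le\beta_-$. With $0/0=0$, choose $H$ as follows.

- If $C=1$ and $B\le p$, take $[0,1]$.
- If $C=1$ and $B>p$, take $[0,1]$ with probability $\alpha_-/\alpha_+$, and $(p,1]$ otherwise.
- If $C=0$ and $B<p$, take $(p,1]$ with probability $\delta/\beta_-$, and $\emptyset$ otherwise.
- If $C=0$ and $B\ge p$, take $\emptyset$.

Then $1(B\in H)=C$. The integral of $B-p$ over $\{H=[0,1]\}$ is $\alpha_--\alpha_-=0$, and over $\{H=(p,1]\}$ it is $\delta-\delta=0$. It therefore vanishes over $\{H=\emptyset\}$ as well. This proves (5).

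(d) For each upper interval $H$, with left endpoint $t$, we exhibit an affine function $\ell$ such that $\ell(1/2)=1-t$ and $\ell\ge h\,1_H$ on $[0,1]$. By (5), this gives $\mathbb E\{h(B)1(B\in H)\mid H\}\le|H|$, and taking expectations proves the bound.

If $t\ge1/2$, take $\ell(b)=2(1-t)b$. If $t<1/2$, put $z=\sqrt{1-2t}$ and
$$\ell(b)=\frac{1+z^2}{2}-z(2b-1).$$
For $b\ge1/2$, we have $\ell(b)-h(b)=(z-2b+1)^2/2\ge0$. For $b<1/2$, write $1-2b=x^2$ with $x>0$. Then $\ell(b)=(1+z^2)/2+zx^2>0$. If also $b\ge t$, then $x\le z$, so $\ell(b)\ge(1+x^2)/2+x^3=h(b)$. ∎

### A.4 Proof of Proposition 4

Lemma 1(a) applies with $(u,s)$ in place of $u$, and $\phi(0,u,s)$ does not depend on $s$. Using $A\perp U$, and then that $\Delta$ is nonnegative and nondecreasing,
$$W=\mathbb E\Big\{\int_0^1\Delta(b,U,S)\,db\ \Big|\ A=1\Big\}\ge\mathbb E\{(1-B)\Delta(B,U,S)\mid A=1\}.$$
By Assumption 3, the right side equals $p^{-1}\mathbb E\{B(1-B)\Delta(B,U,S)\}$, and
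$$\mathbb E\{(B-A)Y\mid U,S\}=B(1-B)\Delta(B,U,S).$$
This proves the bound.

For equality, take $U$ constant and $S=B\sim F$, and draw $A$ as Bernoulli$(B)$. Allow one exposure $*$ with $v=r_0=r_1=0$, and exposures $x\in(0,1)$ with
$$r_0(x)=y_0(x),\qquad r_1(x,s)=y_0(x)-D(x)1(x=s),\qquad v(x)=y_0(x)-xD(x).$$
The objective (1) is 0 at $*$, is $(b-s)D(s)$ at $x=s$, and is nonpositive elsewhere. It is therefore optimal to choose $s$ when $b\ge s$ and $*$ otherwise. This reproduces the observed distribution and gives $\Delta(b,s)=D(s)1(b\ge s)$, so the inequality above is an equality. ∎

### A.5 Proof of Proposition 5

(a) By (A1) and Assumption 6, $\mathbb E(\xi_i\mid B_i)=\Delta(B_i)$. Since $c\le1/2$,
$$\mathbb E\{(Y-c)^2\mid A,B\}=(1-2c)\mu_A(B)+c^2\le\sigma^2.$$
Together with $\mathbb E\{(B-A)^2\mid B\}=B(1-B)$, this gives $\operatorname{Var}(\xi_i\mid B_i)\le\sigma^2/\{B_i(1-B_i)\}$.

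Moreover, $\Delta(b)=\int_0^c1\{\Delta(b)>z\}\,dz$, and each set $\{b:\Delta(b)>z\}$ is an upper interval. Hence
$$\Big|\sum_iw_i\Delta(B_i)-\int_0^1\Delta\Big|\le c\,\kappa(w).$$
The weights $\hat w$ depend only on the beliefs, so adding the conditional squared bias and variance proves (a).

(b) Write $g(b)=b(1-b)f(b)$ and $J=J(F)$.

*Upper bound.* We may assume $J<\infty$. Since $\hat w$ minimizes $\rho$, it suffices to bound $\mathbb E\rho(w)$ for comparison weights $w$, which may depend on $F$.

Fix $\lambda>0$ and $\epsilon\in(0,1)$. Partition $[0,1]$ into $K=\lceil\lambda\sqrt n\rceil$ intervals $I_k$ of equal length, and put
$$T_k=\sum_{i:\,B_i\in I_k}B_i(1-B_i),\qquad \tau_k=\mathbb E(T_k),\qquad J_k=\int_{I_k}\frac1g.$$
By the Cauchy–Schwarz inequality,
$$\tau_k\ge n\int_{I_k}g\ge\frac{n}{K^2J_k}.\tag{A2}$$

Call $I_k$ *good* if $T_k\ge(1-\epsilon)\tau_k$. Set $w_i=B_i(1-B_i)/(KT_k)$ if $B_i$ lies in a good interval $I_k$, and $w_i=0$ otherwise. By (A2),
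$$\sum_i\frac{w_i^2}{B_i(1-B_i)}=\sum_{k\text{ good}}\frac1{K^2T_k}\le\frac{J}{(1-\epsilon)n}.$$

Let $N$ be the number of intervals that are not good. Each good interval has total weight $1/K$, and an upper interval splits at most one $I_k$. Thus $\kappa(w)\le(1+N)/K$.

The variable $4T_k$ is a sum of independent variables in $[0,1]$. The multiplicative Chernoff bound therefore gives $\Pr(I_k\text{ is not good})\le\exp(-2\epsilon^2\tau_k)$. By Minkowski's inequality, the bound $\exp(-x)\le2/x^2$ and (A2),
$$\{\mathbb E(N^2)\}^{1/2}\le\sum_k\exp(-\epsilon^2\tau_k)\le\frac{2}{\epsilon^4}\Big(\frac{K^2}{n}\Big)^2J\max_kJ_k.$$
This tends to zero, because $K^2/n\to\lambda^2$ and integrability of $1/g$ implies $\max_kJ_k\to0$. Consequently,
$$\limsup_n\ n\,\mathbb E\rho(\hat w)\le\frac{c^2}{\lambda^2}+\frac{\sigma^2J}{1-\epsilon}.$$
The left side depends on the population only through $F$. Letting $\lambda\to\infty$ and $\epsilon\to0$ and using (a) gives the upper bound $\sigma^2J$.

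*Lower bound.* We use the van Trees inequality [21] in the following form. Suppose that a regular family indexed by $|\theta|\le\theta_0$ has Fisher information at most $I$ per observation. Then any estimator of $\alpha+\beta\theta$ from $n$ observations has maximal mean squared error at least $\beta^2/(nI+\pi^2/\theta_0^2)$.

Fix a Lipschitz function $\psi$ on $[0,1]$ and $\eta\in(0,c/4)$. Take $U$ constant, $S=B\sim F$ and $A$ Bernoulli$(B)$, with
$$\mu_0^\theta(b)=c-\eta+\theta\,b\,\psi(b),\qquad \mu_1^\theta(b)=c-2\eta-\eta b-\theta(1-b)\psi(b).$$
For small enough $\theta_0$ and all $|\theta|\le\theta_0$, both risks lie in $[c-4\eta,c]$, and their difference $\eta(1+b)+\theta\psi(b)$ is positive and nondecreasing. By Lemma 1(b), these risks arise from populations in $\mathcal P(F)$, with $W=3\eta/2+\theta\int_0^1\psi$.

Only the Bernoulli distribution of $Y$ given $(A,B)$ depends on $\theta$. Its mean is linear in $\theta$ and bounded away from 0 and 1, so the family is regular. Write $\sigma_\eta^2=(c-4\eta)(1-c+4\eta)$ and $G(db)=b(1-b)F(db)$. The Fisher information is at most
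$$\sigma_\eta^{-2}\int\{(1-b)b^2+b(1-b)^2\}\,\psi^2\,dF=\sigma_\eta^{-2}\int\psi^2\,dG.$$
Let $n\to\infty$ and then $\eta\to0$. Whenever $\int_0^1\psi\ne0$, the limit inferior of $n$ times the minimax risk is at least
$$\sigma^2\,\frac{\big(\int_0^1\psi\big)^2}{\int\psi^2\,dG}.\tag{A3}$$

Let $Z$ be a Lebesgue-null set carrying the singular part of $F$. For $R>0$, put $\psi_R=\min(R,1/g)\,1_{Z^c}$. Then
$$\int\psi_R^2\,dG=\int_0^1\psi_R^2\,g\le\int_0^1\psi_R.$$
Lipschitz functions are dense in $L^2(G+\text{Lebesgue})$, so the supremum of (A3) over Lipschitz $\psi$ is at least $\sigma^2\int_0^1\psi_R$. By monotone convergence this tends to $\sigma^2J$ as $R\to\infty$, including when $J=\infty$. Together with the upper bound, this proves (b).

(c) By the Cauchy–Schwarz inequality, when $J<\infty$,
$$\pi^2=\Big(\int_0^1\frac{db}{\sqrt{b(1-b)}}\Big)^2\le J\int_0^1f\le J.$$
Equality holds exactly when $\int_0^1f=1$ and $f$ is proportional to $\{b(1-b)\}^{-1/2}$. ∎
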